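\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{pf}[1]{\par\medskip\noindent{\bf Proof of #1.}\ }{\ $\lozenge$\par\medskip}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{What is the cost of variance reduction\\
in sequentially augmented heteroscedastic regression\\
with an arbitrary design?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\hrule

\begin{abstract}
When the error variances in a linear model are unknown but non-increasing, a new observation can make the Ordinary Least Squares (OLS) estimators worse. Kozek and Jersky found designs on which this does not happen, so that OLS has the Variance Reduction Property (VRP). We obtain the VRP on arbitrary designs by changing the estimator, and we determine the resulting loss of efficiency. For every design whose first run is duplicated there are randomized linear unbiased estimators with the VRP whose worst-case variances are, at every sample size, at most twice those of OLS. The factor $2$ is optimal. If the whole covariance matrix is required to decrease, the optimal factor is of order $\log k$, where $k$ is the number of parameters, however many observations are made. Asymptotically, neither the duplicate nor the randomization is needed.\\
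{\em AMS (2020) subject classification.} Primary 62J05; secondary 62K99, 15A45.
\end{abstract}
\hrule

\section{Introduction}\label{s1}

An observation which is at least as accurate as all its predecessors ought to do no harm. For OLS this is true when the variances are equal, by the updating formula of \citet{Pl}, and for weighted least squares it is true when their ratios are known. If only the order of the variances is known, it can fail. \citet{KJ} say that OLS has the Variance Reduction Property (VRP) if such an observation increases the variance of no estimated coefficient. They give a sufficient condition on the design, verify it for a straight line with non-negative increasing design points and with two alternating points, and show by examples that other designs lack the property. \citet{MX} discuss the deterioration of least squares under heteroscedasticity as a failure of self-efficiency.

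The design is often not at our disposal. It is then natural to ask whether some other estimator has the VRP. One that ignores all new data does, so the real question is how much efficiency has to be given up. For identically distributed data, monotonicity of the risk has been studied in learning theory; see \citet{VML}, and \citet{SY} for maximum likelihood. The closest result is that of \citet{Bo}, who make any classifier monotone at the price of a constant fraction of the sample and an additive error. Two of their devices reappear below: updating only when necessary, and adding noise which is then gradually withdrawn. Their comparison of candidates on fresh data from the same distribution is not available for a fixed design with changing variances. We know of no earlier bounds for this setting.

We show that the VRP can be had on every design with a duplicated first run, at the cost of a factor $2$ in the worst-case variance (Theorem \ref{T1}). The estimator is a simple recursion based on OLS, and no smaller factor works for all designs (Theorem \ref{T2}). We then consider the stronger requirement that the variances of all linear combinations of the estimated coefficients decrease. Under normality this means that the concentration ellipsoids are nested. Here no constant factor suffices: with $k$ parameters the optimal factor is of order $\log k$, whatever the number of observations (Theorems \ref{T3} and \ref{T4}). The upper bound uses generalized least squares with working covariance matrices determined by a fixed point argument. Its logarithm comes from the dyadic decomposition of \citet{Ra} and \citet{Me}. The lower bound uses a kernel of Hilbert type, as in the study of triangular truncation by \citet{KP}.

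Section \ref{s2} gives the definitions and states the results. In Section \ref{s3} we construct the estimators and prove the lower bounds. The examples of Section \ref{s4} explain the role of the duplicate, of the added noise and of the assumptions on the errors. Three technical lemmas are proved in Appendix \ref{app}.

\section{Variance reduction for arbitrary designs}\label{s2}

Consider a finite or infinite sequence of observations
\begin{equation}\label{model}
Y_j=a_j\beta+\epsilon_j,\qquad j=1,2,\ldots,
\end{equation}
where the row vectors $a_j$ are known and $\beta\in R^k$. The errors are centered and uncorrelated, with unknown variances
\begin{equation}\label{order}
\sigma_1^2\ge\sigma_2^2\ge\cdots\ge0 .
\end{equation}
Let $A_n$ be the matrix with rows $a_1,\ldots,a_n$ and let $G_n=A_n^TA_n$. Estimation starts at the least $n_0\ge2$ for which $G_{n_0}$ is nonsingular; we assume that there is one. We write $B\preceq B'$ if $B'-B$ is non-negative definite, and monotonicity of matrices refers to this order. The Euclidean norm is $|\cdot|$, and $\log$ is the natural logarithm.

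A {\em linear unbiased sequence} is a sequence of estimators
\[
\tilde\beta_n=L_n(Y_1,\ldots,Y_n)^T,\qquad L_nA_n=I,\qquad n\ge n_0 .
\]
We allow $L_n$ to be randomized, that is, to be a square integrable random matrix independent of the observations. Let $V_n$ be the covariance matrix of $\tilde\beta_n$. The sequence has the {\em VRP} if
\[
V_{n+1}(i,i)\le V_n(i,i),\qquad i=1,\ldots,k,
\]
for all $n$ and all variances \eqref{order}. It has the {\em matrix VRP} if $V_{n+1}\preceq V_n$ for all $n$ and all such variances.

The covariance matrix of OLS never exceeds $\sigma_1^2G_n^{-1}$. By the Gauss--Markov theorem, applied with equal variances, no linear unbiased estimator has a better guarantee in terms of $\sigma_1$. We therefore define the {\em cost} and the {\em matrix cost} of a sequence as the least constants $C$ for which
\[
V_n(i,i)\le C\sigma_1^2G_n^{-1}(i,i)\quad(i=1,\ldots,k),
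\qquad\text{respectively}\qquad V_n\preceq C\sigma_1^2G_n^{-1},
\]
for all $n$ and all variances \eqref{order}. Equivalently, $1/C$ is the lowest efficiency relative to OLS in the homoscedastic model.

\begin{theorem}\label{T1}
For every design with $a_1=a_2$ there is a linear unbiased sequence with the VRP and with cost at most $2$. Its $n$-th term depends on the design only through $a_1,\ldots,a_n$.
\end{theorem}

\begin{theorem}\label{T2}
For every $k\ge2$ there is a design with $a_1=a_2$ on which every linear unbiased sequence with the VRP has cost at least $2-3/\log k$.
\end{theorem}

The next two theorems determine the order of the cost of the matrix VRP. Their numerical constants are far apart, and we have not tried to optimize them.

\begin{theorem}\label{T3}
For every finite or infinite design with $a_1=a_2$ there is a linear unbiased sequence with the matrix VRP and with matrix cost at most $760\log_2(k+1)$.
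\end{theorem}

\begin{theorem}\label{T4}
For every $k\ge2$ there is a design with $a_1=a_2$ on which every linear unbiased sequence with the matrix VRP has matrix cost at least $\frac1{576}\log(k/2)$.
\end{theorem}

Theorem \ref{T3} is an existence result, and its estimators depend on the whole design. If the number of runs is bounded in advance, there is also an explicit construction.

\begin{proposition}\label{explicit}
For every design with $a_1=a_2$ and at most $N$ runs there is a linear unbiased sequence with the matrix VRP and with matrix cost at most $8+4\log_2N$, whose $n$-th term is obtained from $N$ and $a_1,\ldots,a_n$ by a monotone iteration.
\end{proposition}

Without the duplicate the cost can be arbitrarily large, even for $k=2$ (Example \ref{ex1}). This obstruction disappears if one may start later and asks only for asymptotic efficiency.

\begin{corollary}\label{cor}
Take any infinite design for which the smallest eigenvalue of $G_n$ tends to infinity. There are non-randomized linear unbiased sequences, defined from some index on, which have the VRP, respectively the matrix VRP, and satisfy
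\begin{align*}
V_n(i,i)&\le(2+o(1))\,\sigma_1^2G_n^{-1}(i,i),\quad\text{respectively}\\
V_n&\preceq\bigl(760\log_2(k+1)+o(1)\bigr)\sigma_1^2G_n^{-1}.
\end{align*}
The starting index and the $o(1)$ terms depend only on the design.
\end{corollary}

The constant $2$ and the order $\log k$ are optimal here too; see Remark \ref{asym}.

\section{Construction of the estimators and lower bounds}\label{s3}

We extend weight vectors and the rows of weight matrices by zeros, and write $\Y$ for the vector of observations and $\Sigma$ for its covariance matrix. Let $P_F$ be the projection onto the coordinates in a set $F$, and put $P_m=P_{\{1,\ldots,m\}}$, $P_0=0$. As in Lemma 1 of \citet{KJ}, summation by parts reduces \eqref{order} to the cases $\Sigma=P_m$: for finitely many observations, $\Sigma$ is $\sigma_1^2$ times a convex combination of the $P_m$.

\subsection{The use of the duplicate}\label{dup}

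Let $a_1=a_2$ and $\tau^2=(\sigma_1^2+\sigma_2^2)/2$. Replace $Y_1,Y_2$ by the single observation $(Y_1+Y_2)/\sqrt2$. It has design row $\sqrt2a_1$ and variance $\tau^2\in[\sigma_2^2,\sigma_1^2]$, so the information matrices and the order of the variances are preserved. Put
\[
\xi=\eta\,(Y_1-Y_2)/\sqrt2,
\]
where $\eta$ is a vector of $k$ independent symmetric random signs, independent of the data. Then $\xi$ is centered, has covariance matrix $\tau^2I$, and is uncorrelated with all the observations.

In Subsections \ref{dup}--\ref{fix} we work with this reduced model, renumbered so that its first observation has variance $\tau^2$. Our estimators have the form
\begin{equation}\label{form}
\tilde\beta_n=W_n\Y+U_n\xi,
\end{equation}
with non-random $(k,n)$ and $(k,k)$ matrices $W_n$ and $U_n$, where $W_nA_n=I$. Thus
\begin{equation}\label{cov}
V_n=W_n\Sigma W_n^T+\tau^2U_nU_n^T\preceq\tau^2\left(W_nW_n^T+U_nU_n^T\right).
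\end{equation}
They have the matrix VRP provided that
\begin{equation}\label{crit}
W_nP_mW_n^T+U_nU_n^T\quad\text{is non-increasing in $n$ for every $m\ge0$,}
\end{equation}
and they have the VRP if \eqref{crit} holds for the diagonal elements.

\subsection{A recursion for a single coefficient}

\begin{pf}{Theorem \ref{T1}}
Fix $i$ and let $v_n$ be the weight vector of the OLS estimator of $\beta_i$, so that $|v_n|^2=G_n^{-1}(i,i)$. Put $w_{n_0}=v_{n_0}$ and
\begin{equation}\label{rec}
w_n=v_n+t_n(w_{n-1}-v_n),\qquad
t_n=\min\left\{1,\frac{|v_n|}{\sqrt3\,|w_{n-1}-v_n|}\right\},
\end{equation}
with $t_n=1$ if $w_{n-1}=v_n$. We estimate $\beta_i$ by
\[
w_n^T\Y+|w_n|\,\xi_i/\sqrt2 .
\]
By induction this is unbiased. Hence $z=w_{n-1}-v_n$ satisfies $A_n^Tz=0$ and is orthogonal to $v_n$. It follows that $|w_n|^2\le\frac43|v_n|^2$, and by \eqref{cov} the variance is at most $\frac32\tau^2|w_n|^2\le2\tau^2|v_n|^2$.

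If $t_n=1$, the estimator does not change. Let $t=t_n<1$ and put
\[
d=w_{n-1}-w_n=(1-t)z,\qquad s=w_{n-1}+w_n=2v_n+(1+t)z .
\]
Since $(1+t)|z|\ge2t|z|=2|v_n|/\sqrt3$, we have $|s|\le2(1+t)|z|$, and so $|d||s|\le2d^Ts$. For any matrix $P$ with $0\preceq P\preceq I$ the norm of $I-2P$ is at most one. Therefore
\begin{align*}
w_n^TPw_n-w_{n-1}^TPw_{n-1}&=-d^TPs=\tfrac12d^T(I-2P)s-\tfrac12d^Ts\\
&\le\tfrac12d^Ts=\tfrac12|w_{n-1}|^2-\tfrac12|w_n|^2 .
\end{align*}
With $P=P_m$ this is the diagonal version of \eqref{crit}.
\end{pf}

\begin{remark}\label{corr}
Rule \eqref{rec} keeps the old weights as long as their squared norm is at most $4/3$ of that of the OLS weights, and otherwise moves them towards OLS just far enough. If a bound $\Sigma\preceq\tau^2I$ is known, then $\xi$ can be simulated and no duplicate is needed. Taking $P=\Sigma/\tau^2$ in the proof shows that the variances then decrease for arbitrary correlated errors obeying this bound.
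\end{remark}

\subsection{A sufficient condition for the matrix VRP}

Let the design have $N$ runs. For an $(N,N)$ matrix $R_n\succeq I$, which serves as a working covariance matrix at time $n$, and for $c\in R^k$, $u\in R^N$, define
\begin{equation}\label{psi}
\psi_n(c,u)=\min\left\{w^TR_nw+2u^Tw:\ w=P_nw,\ A_N^Tw=c\right\}.
\end{equation}
Write $W_n^Tc$ for the minimizer at $u=0$. Thus $W_n$ is the generalized least squares weight matrix. Let the columns of $Z_n$ be an orthonormal basis of the $(n-k)$-dimensional space $\{z:\ z=P_nz,\ A_N^Tz=0\}$. Then $W_nR_nZ_n=0$, and substituting $w=W_n^Tc+Z_ny$ in \eqref{psi} gives
\begin{equation}\label{quad}
\psi_n(c,u)=c^TS_nc+2c^TW_nu-u^TK_nu,
\end{equation}
where
\[
S_n=W_nR_nW_n^T,\qquad K_n=Z_n\left(Z_n^TR_nZ_n\right)^{-1}Z_n^T .
\]
Here $0\preceq K_n\preceq P_n$, and $K_n=0$ if $n=k$. From now on the index $s$ runs over $n_0<s\le N$, and we put
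\[
B_s=K_s-K_{s-1}.
\]
If $R_{s-1}\succeq R_s$, then $\psi_{s-1}\ge\psi_s$, because the objective decreases and the feasible set grows. In particular $B_s\succeq0$.

\begin{proposition}\label{suff}
Let $R_{n_0}\succeq\cdots\succeq R_N\succeq I$ and $P_nR_nP_n\preceq2I$ for all $n$. Suppose that for some $\Lambda>0$, all $s$ and all $m<s$
\begin{equation}\label{key}
W_{s-1}P_mB_sP_mW_{s-1}^T\preceq\Lambda^2\,W_{s-1}(R_{s-1}-R_s)W_{s-1}^T .
\end{equation}
If $U_nU_n^T=(1+2\Lambda)S_n$, then \eqref{crit} holds and
\begin{equation}\label{bound}
W_nW_n^T+U_nU_n^T\preceq(4+4\Lambda)G_n^{-1}.
\end{equation}
\end{proposition}

\begin{pf}{Proposition \ref{suff}}
Fix $c$ and $s$, and put
\[
w=W_{s-1}^Tc,\qquad w'=W_s^Tc,\qquad d=w-w',\qquad\gamma=c^T(S_{s-1}-S_s)c .
\]
The vector $d$ lies in the range of $Z_s$, so $d^TR_sw'=0$ and
\begin{equation}\label{pyth}
\gamma=w^T(R_{s-1}-R_s)w+d^TR_sd .
\end{equation}
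By \eqref{quad}, the inequality $\psi_{s-1}\ge\psi_s$ reads $\gamma+2d^Tu+u^TB_su\ge0$ for all $u$. Hence $(d^Tu)^2\le\gamma\,u^TB_su$. Take $u=P_mw$. By \eqref{key} and \eqref{pyth} we have $u^TB_su\le\Lambda^2\gamma$; this also holds for $m\ge s$, since then $P_mw=P_{s-1}w$. Moreover $|d|^2\le\gamma$ by \eqref{pyth}. Thus
\[
|P_mw'|^2-|P_mw|^2=|P_md|^2-2d^TP_mw\le(1+2\Lambda)\gamma,
\]
which is \eqref{crit}. Inserting the OLS weights in \eqref{psi} gives $S_n\preceq2G_n^{-1}$, and $R_n\succeq I$ gives $W_nW_n^T\preceq S_n$. This proves \eqref{bound}.
\end{pf}

Condition \eqref{key} is circular, since $W_n$ and $B_s$ depend on the $R_n$. It is easy to meet if $\Lambda$ may depend on $N$. For a family $\pi$ of disjoint sets of indices write
\[
\pi(B)=\sum_{F\in\pi}P_FBP_F .
\]

\begin{pf}{Proposition \ref{explicit}}
Adding zero rows, we may assume that there are exactly $N$ runs. Let $\ell=\lfloor\log_2N\rfloor+1$. Let $\pi_l$, $0\le l<\ell$, be the partition of $\{1,\ldots,N\}$ into consecutive blocks of length $2^l$, the last possibly shorter, and put $\Phi(B)=\ell^{-1}\sum_l\pi_l(B)$. Then $\Phi(I)=I$, and Lemma \ref{binary} gives $P_mBP_m\preceq\ell^2\Phi(B)$ for $B\succeq0$. The map
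\[
K\mapsto Z_n\left(Z_n^T\bigl(2I-\Phi(K)\bigr)Z_n\right)^{-1}Z_n^T
\]
takes $\{0\preceq K\preceq I\}$ continuously into itself. By \eqref{psi} and \eqref{quad} with $c=0$, it is non-decreasing both in $K$ and in $n$. Its iterates started at $0$ therefore increase to a fixed point $K_n$, and $K_n\preceq K_{n+1}$. The matrices $R_n=2I-\Phi(K_n)$ satisfy $I\preceq R_n\preceq2I$ and $R_{s-1}-R_s=\Phi(B_s)$. So Proposition \ref{suff} applies with $\Lambda=\ell$.
\end{pf}

\subsection{Proofs of Theorem \ref{T3} and Corollary \ref{cor}}\label{fix}

To replace $\log N$ by $\log k$ we use two classical results.
\begin{itemize}
\item Helly's theorem \citep[Section 21]{Ro}: if finitely many convex subsets of $R^d$ have empty intersection, then so do some $d+1$ or fewer of them.
\item The theorem of \citet{Ka}: if $\mathcal F$ assigns to each point of a non-empty compact convex set $\mathcal C\subset R^d$ a non-empty convex subset of $\mathcal C$, and has a closed graph, then $M\in\mathcal F(M)$ for some $M\in\mathcal C$.
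\end{itemize}
Let $\mathcal C$ be the set of sequences $M=(M_s)$ of non-negative definite $(N,N)$ matrices such that $M_s=P_{s-1}M_sP_{s-1}$ and
\begin{equation}\label{classC}
\sum_{s>t}P_tM_sP_t\preceq I,\qquad\sum_{s>t}\tr(P_tM_s)\le k\qquad(1\le t<N).
\end{equation}
This set is convex and contains $0$. Taking $t=s-1$ shows that it is compact.

\begin{pf}{Theorem \ref{T3}}
Suppose first that the design has $N$ runs. For $M\in\mathcal C$ put $R_n=I+\sum_{s>n}M_s$. These matrices decrease, $P_nR_nP_n\preceq2I$, and the resulting $W_n$ and $B_s$ are continuous in $M$. We claim that
\begin{equation}\label{Bcond}
\sum_sB_s\preceq I,\qquad\sum_{s>t}\tr(P_tB_s)\le2k\qquad(1\le t<N).
\end{equation}
The first sum equals $K_N-K_{n_0}\preceq I$. For $t\ge n_0$, the inequality $X^{-1}\succeq2I-X$ for positive definite $X$ gives
\[
\tr K_t\ge(t-k)-\tr\left(Z_t^T(R_t-I)Z_t\right)\ge t-2k .
\]
Hence the second sum, which equals $\tr(P_tK_N)-\tr K_t$, is at most $2k$. For $t<n_0$ it is no larger than for $t=n_0$. This proves \eqref{Bcond}.

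Put
\begin{equation}\label{const}
D=8k+8,\qquad\ell=\lfloor2\log_2D\rfloor+1,\qquad\Lambda=21\ell .
\end{equation}
With $W_n$ and $B_s$ computed from $M$, let $X_{s,m}=W_{s-1}P_mB_sP_mW_{s-1}^T$ and
\[
\mathcal F(M)=\left\{M'\in\mathcal C:\ X_{s,m}\preceq\Lambda^2W_{s-1}M'_sW_{s-1}^T\ \text{ for all $s$ and $1\le m<s$}\right\}.
\]
The map $\mathcal F$ has convex values and a closed graph. We show that its values are non-empty.

Suppose that $\mathcal F(M)$ is empty. Let $\mathcal U_s$ be the set of symmetric $(k,k)$ matrices $X$ with $X\succeq X_{s,m}$ for $1\le m<s$. The non-empty closed convex set $\prod_s\mathcal U_s$ is disjoint from the compact convex set of sequences $(\Lambda^2W_{s-1}M'_sW_{s-1}^T)$, $M'\in\mathcal C$. By strict separation there are symmetric matrices $\rho_s$ and numbers $\alpha_s$ such that $\tr(\rho_sX)>\alpha_s$ on $\mathcal U_s$ and
\begin{equation}\label{sep}
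\sum_s\tr\left(\rho_s\Lambda^2W_{s-1}M'_sW_{s-1}^T\right)\le\sum_s\alpha_s\qquad\text{for all }M'\in\mathcal C .
\end{equation}
For each $s$ apply Helly's theorem to the sets $\{X:X\succeq X_{s,m}\}$ together with $\{X:\tr(\rho_sX)\le\alpha_s\}$. We obtain a set $\mathcal M_s$ of at most $k(k+1)/2+1\le D^2$ indices such that the inequalities $X\succeq X_{s,m}$, $m\in\mathcal M_s$, already imply $\tr(\rho_sX)>\alpha_s$. By \eqref{Bcond} and Lemma \ref{dom} there is $M'\in\mathcal C$ with $P_mB_sP_m\preceq\Lambda^2M_s'$ for all $s$ and $m\in\mathcal M_s$. This contradicts \eqref{sep}.

Kakutani's theorem now gives $M\in\mathcal F(M)$. Since $M_s=R_{s-1}-R_s$, this is \eqref{key}. Proposition \ref{suff} yields the matrix VRP with matrix cost at most $4+84\ell\le760\log_2(k+1)$, because $\ell\le7+2\log_2(k+1)$.

For an infinite design, carry out the construction for every $N$. For fixed $n$ the matrices $W_n$ and $U_n$ are bounded uniformly in $N$, by \eqref{bound}. They converge for all $n$ along a diagonal subsequence, and the limits satisfy $W_nA_n=I$, \eqref{crit} and \eqref{bound}.
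\end{pf}

\begin{pf}{Corollary \ref{cor}}
Divide the first $r=k(k+1)$ runs into $k$ consecutive blocks of length $k+1$. The design rows in each block are linearly dependent. So some linear combination $\xi_j$ of the observations in block $j$, with a unit coefficient vector, has mean zero. The $\xi_j$ are uncorrelated with each other and with the later observations, and their variances satisfy
\[
\sigma_1^2\ge\tau_1^2\ge\cdots\ge\tau_k^2\ge\tau^2:=\sigma_{r+1}^2 .
\]
Use this $\xi$ in \eqref{form}, with $W_n$ and $U_n$ constructed as above for the runs $r+1,\ldots,n$. In both constructions $U_nU_n^T$ is non-increasing and positive definite (in the second it is at least $W_nW_n^T$). We may take $U_n$ upper triangular. Then $T=U_n^{-1}U_{n+1}$ is an upper triangular contraction, so that $TP_jT^T=P_jTP_jT^TP_j\preceq P_j$. Thus $U_nP_jU_n^T$ is non-increasing for each $j\le k$.

The covariance matrix of the estimator is $W_n\Sigma W_n^T+\tau^2U_nU_n^T$ plus the term $U_n\operatorname{Diag}\{\tau_j^2-\tau^2\}U_n^T$. This term is a fixed non-negative combination of the $U_nP_jU_n^T$, so monotonicity is retained. Also $V_n\preceq\sigma_1^2(W_nW_n^T+U_nU_n^T)$. It remains to note that $(G_n-G_r)^{-1}\preceq(1+o(1))G_n^{-1}$.
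\end{pf}

\subsection{Proofs of Theorems \ref{T2} and \ref{T4}}

Both designs begin with a duplicated run, continue with an experiment of full rank, and end with runs which measure the parameters one at a time, multiplied by a large number $\lambda$. We write $h_n=1+\frac12+\cdots+\frac1n\ge\log(n+1)$.

\begin{pf}{Theorem \ref{T2}}
Let $a_1=a_2=0$. Next come $k$ runs labelled $j=k,k-1,\ldots,1$, in this order, where run $j$ has mean
\[
j\beta_j+\beta_{j+1}+\cdots+\beta_k .
\]
They are followed by runs with means $\lambda\beta_1,\ldots,\lambda\beta_{k-1}$. We estimate $\theta=\beta_1+\cdots+\beta_k$, which is the first coordinate in the parametrization $(\theta,\beta_2,\ldots,\beta_k)$. For $2\le i\le k$, {\em stage} $i$ is the moment just after the run with mean $\lambda\beta_{i-1}$.

At stage $i$, weights $u_1,\ldots,u_k$ on the labelled runs extend to an unbiased estimator of $\theta$ if and only if
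\begin{equation}\label{unb}
u_1+\cdots+u_{l-1}+lu_l=1\qquad(i\le l\le k),
\end{equation}
and for fixed $u$ the weights on the later runs are $O(1/\lambda)$. One solution is
\[
u_j=\frac1{4(i-1)}\quad(j<i),\qquad u_j=\frac{3(i-1)}{4j(j-1)}\quad(j\ge i).
\]
Since $j^{-2}(j-1)^{-2}=(\int_{j-1}^jx^{-2}dx)^2\le\int_{j-1}^jx^{-4}dx$, its squared norm is at most $\frac1{16(i-1)}+\frac3{16(i-1)}$. So for $\Sigma=I$ the OLS variance at stage $i$ is at most $\frac1{4(i-1)}+O(\lambda^{-2})$.

Suppose that for arbitrarily large $\lambda$ there is a sequence with the VRP and cost at most $C$. Let $w_{ij}$ be the weight of run $j$ in its estimator of $\theta$ at stage $i$. Let $q_i(j)$ be the variance of this estimator when run $j$ and all earlier runs have variance $1$ and all later runs have variance $0$. For $i<k$ the VRP gives
\[
q_i(i)=Ew_{ii}^2+q_i(i+1)\ge Ew_{ii}^2+q_{i+1}(i+1).
\]
Hence $q_i(i)\ge\sum_{l\ge i}Ew_{ll}^2$, and for $\Sigma=I$ the variance at stage $i$ is at least $\sum_{j<i}Ew_{ij}^2+\sum_{l\ge i}Ew_{ll}^2$. Summing over $i$ we get
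\[
\frac C4h_{k-1}+O(\lambda^{-2})\ge\sum_{i=2}^kE\Bigl(\sum_{j<i}w_{ij}^2+(i-1)w_{ii}^2\Bigr).
\]
By \eqref{unb} with $l=i$ and the Cauchy--Schwarz inequality, the $i$-th term on the right is at least $\bigl(i-1+\frac{i^2}{i-1}\bigr)^{-1}\ge\frac1{2i+2}$. These bounds add up to $\frac12h_{k+1}-\frac34$. Letting $\lambda\to\infty$ we obtain $C>2-3/h_{k-1}\ge2-3/\log k$. So any sufficiently large $\lambda$ gives the required design.
\end{pf}

\begin{pf}{Theorem \ref{T4}}
Let $p=\lfloor k/2\rfloor$, $T=4p$ and $\omega=e^{2\pi\mathrm i/T}$. Call the first $2p$ parameters $b_1,c_1,\ldots,b_p,c_p$, and put $\gamma_l=(b_l+\mathrm ic_l)/\sqrt2$. If $k$ is even let $a_1=a_2=0$, and if $k$ is odd let the first two runs measure the remaining parameter. Next comes a harmonic regression, with runs labelled $m=1,\ldots,T$ and means
\[
\sqrt{\frac2T}\sum_{l=1}^p\Bigl(b_l\cos\frac{2\pi lm}T+c_l\sin\frac{2\pi lm}T\Bigr)
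=\frac1{\sqrt T}\sum_{l=1}^p\left(\gamma_l\omega^{-lm}+\bar\gamma_l\omega^{lm}\right).
\]
Its information matrix is the identity. Finally there are runs with means $\lambda b_1,\lambda c_1,\ldots,\lambda b_p,\lambda c_p$. For $0\le t\le p$, {\em stage} $t$ is the moment at which $2t$ of these have been made.

Suppose that for arbitrarily large $\lambda$ there is a sequence with the matrix VRP and matrix cost at most $C$. Consider the induced estimator of the complex vector $\gamma$ at stage $t$. Let $y_{t,m}\in\mathbb C^p$ be the expected weight of run $m$ in it. For $0\le m\le T$ let $Q_t(m)$ be its Hermitian covariance matrix when the first two runs and the runs labelled $1,\ldots,m$ have variance $1$ and all others have variance $0$. Then
\begin{equation}\label{Q}
Q_{t+1}(m)\preceq Q_t(m),\qquad Q_t(m)-Q_t(m-1)\succeq y_{t,m}y_{t,m}^* .
\end{equation}
Comparing the coefficients of $\gamma_l$ in the unbiasedness condition gives
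\begin{equation}\label{unb2}
\sum_{m=1}^T\omega^{-lm}y_{t,m}(l)=\sqrt T\qquad(l>t).
\end{equation}
The cost bounds $Q_t(m)$ by $C$ times the diagonal matrix with entries $(1+\lambda^2)^{-1}$ for $l\le t$ and $1$ for $l>t$. Passing to a limit along a sequence $\lambda\to\infty$, we may assume \eqref{Q}, \eqref{unb2} and $0\preceq Q_t(m)\preceq C\Pi_t$, where $\Pi_t=I-P_t$.

Let $\Omega=\operatorname{Diag}\{\omega,\ldots,\omega^p\}$ and
\[
H_t=\frac1T\sum_{m=1}^T\Omega^{-m}Q_t(m)\Omega^m .
\]
The $H_t$ are non-increasing and $0\preceq H_t\preceq C\Pi_t$. Since $\Omega^T$, the $T$-th power of $\Omega$, is the identity,
\begin{align*}
T\left(H_t-\Omega^{-1}H_t\Omega\right)={}&\sum_{m=1}^T\Omega^{-m}\bigl(Q_t(m)-Q_t(m-1)\bigr)\Omega^m\\
&-\Omega^{-1}\bigl(Q_t(T)-Q_t(0)\bigr)\Omega .
\end{align*}
Let $\one$ be the vector of ones. For $f=\Pi_tf$ it follows from \eqref{Q}, \eqref{unb2} and the Cauchy--Schwarz inequality that
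\begin{equation}\label{comm}
Tf^*\left(H_t-\Omega^{-1}H_t\Omega\right)f\ge\sum_{m=1}^T|f^*\Omega^{-m}y_{t,m}|^2-C|f|^2\ge|f^*\one|^2-C|f|^2 .
\end{equation}
For $t<p$ choose $f=f_t$, where
\[
f_t(t+d)=\frac1{T(\omega^d-1)}=-\frac1{2T}\Bigl(1+\mathrm i\cot\frac{\pi d}T\Bigr),\qquad1\le d\le p-t,
\]
and $f_t(l)=0$ for $l\le t$. As $\pi d/T\le\pi/4$, we have $|f_t(t+d)|\le\frac1{4d}$ and $-\operatorname{Im}f_t(t+d)\ge\frac1{8d}$. Hence $|f_t|^2\le1/9$ and $|f_t^*\one|\ge h_{p-t}/8$. Moreover $\omega^{-t}\Omega f_t=f_t+\Pi_t\one/T$, so the left side of \eqref{comm} equals $-2\operatorname{Re}(\one^*H_tf_t)-\one^*H_t\one/T$. Summing over $t$ we find
\begin{equation}\label{last}
\frac1{64}\sum_{n=1}^ph_n^2\le2\Bigl|\sum_{t=0}^{p-1}\one^*H_tf_t\Bigr|+\frac{Cp}9 .
\end{equation}

Split each $f_t$ according to the ranges $2^q\le d<2^{q+1}$. There are $1+\lfloor\log_2p\rfloor\le2h_p-1$ such ranges. By Lemma \ref{parts} with $\alpha=2^{-q-2}$ and $r=2^{q+1}$, each contributes at most $Cp/\sqrt2$ to the modulus in \eqref{last}. So the right side of \eqref{last} is less than $3Cph_p$. Since $h_n\ge nh_p/p$ for $n\le p$, the left side is at least $ph_p^2/192$. Therefore $C>h_p/576\ge\frac1{576}\log(k/2)$, and any sufficiently large $\lambda$ gives the required design.
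\end{pf}

\begin{remark}\label{asym}
Both proofs remain valid if the design is preceded by runs whose information matrix tends to zero as $\lambda\to\infty$. Indeed, the weights are bounded in mean square, so by the Cauchy--Schwarz inequality these runs change \eqref{unb} and \eqref{unb2} by terms tending to zero in mean square. Now concatenate the designs for $\lambda=1,2,\ldots$, multiplying each by a constant so large that the information in its predecessors is negligible by comparison. Rescaling $\beta$ does not affect the cost. We thus obtain infinite designs on which the lower bounds hold for the upper limit, as $n\to\infty$, of the variance ratios.
\end{remark}

\section{Examples and counterexamples}\label{s4}

\begin{example}\label{ex1}\rm
{\sl The duplicate cannot be dropped from Theorems \ref{T1} and \ref{T3}.} Let $a_1=(0,\lambda)$, $a_2=(1,0)$ and $a_3=(\lambda,\lambda)$. For $n=2$ the only linear unbiased estimator of $\beta_1$ is $Y_2$. For $n=3$ these estimators are $(1-\lambda t)Y_2+t(Y_3-Y_1)$. The VRP with $\Sigma=P_1$ forces $t=0$. For $\Sigma=I$ the variance is then $1$, while $t=1/\lambda$ gives $2/\lambda^2$. So the cost is at least $\lambda^2/2$.
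\end{example}

\begin{example}\label{ex2}\rm
{\sl The added noise is unavoidable, and so is the comparison with OLS in the worst case.} Duplicate the first run of Example \ref{ex1}. The estimators of $\beta_1$ for $n=3$ are now $Y_3+u(Y_1-Y_2)$. Suppose that the VRP holds with cost less than $\lambda^2/2$. Then for $n=4$ the weight $t$ of $Y_4$ has $Et^2>0$. The weights of $Y_1$ and $Y_2$ add up to $-t$, so the VRP with $\Sigma=P_2$ gives $2Eu^2\ge Et^2/2>0$. Thus the estimator for $n=3$ must contain pure noise. Its variance $\sigma_3^2+(\sigma_1^2+\sigma_2^2)Eu^2$ is not bounded by any multiple of the OLS variance $\sigma_3^2$. Hence no version of Theorem \ref{T1}, with any universal constant, can compare with OLS at each variance sequence separately.
\end{example}

\begin{example}\label{ex3}\rm
{\sl Remark \ref{corr} does not extend to Theorem \ref{T3}: with correlated errors the matrix cost can be of order $\sqrt k$ or more.} Take runs with means $\beta_1,\ldots,\beta_k,\lambda\beta_1,\ldots,\lambda\beta_k$. Consider estimators \eqref{form} with $\tau=1$, and let $W_t$ now denote the weight matrix after $k+t$ runs. Suppose that, for arbitrarily large $\lambda$, their covariance matrices decrease and are bounded by $CG_{k+t}^{-1}$ whenever $0\preceq\Sigma\preceq I$. In a limit as $\lambda\to\infty$ the first $t$ rows of $W_t$ vanish, and the others have norm at least $1$.

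Let $\Delta_t$ be the decrease of the covariance matrix at step $t$ for $\Sigma=I/2$. Taking $\Sigma=(I\pm O)/2$ with $O$ symmetric and orthogonal we get
\[
-2\Delta_t\preceq W_{t-1}OW_{t-1}^T-W_tOW_t^T\preceq2\Delta_t .
\]
Choose $O$ to map row $t$ of $W_{t-1}$ to a positive multiple of row $k$. The $(t,k)$ element of the middle matrix is then at least $1$, so $1\le4\Delta_t(t,t)\Delta_t(k,k)\le4C\Delta_t(k,k)$. Summing over $t=1,\ldots,k$ gives $C\ge\sqrt k/2$.
\end{example}

\appendix
\section{Auxiliary results}\label{app}

The first lemma is the device of Rademacher and Menchoff. Intervals are intervals of integers.

\begin{lemma}\label{binary}
Let $F_1,\ldots,F_p$ be consecutive intervals, with $p<2^\ell$. For each level $l=0,\ldots,\ell-1$ merge them, from the left, into groups of $2^l$, the last group possibly being smaller. Then every set $F_1\cup\cdots\cup F_r$ is a disjoint union of groups, at most one from each level. Further, if $F$ is the union of a family $\pi$ of at most $q$ disjoint sets and $B\succeq0$, then $P_FBP_F\preceq q\,\pi(B)$.
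\end{lemma}

\begin{pf}{Lemma \ref{binary}}
For the first statement, write $r$ in binary and take the groups in order of decreasing size. The second is the Cauchy--Schwarz inequality for the sum $B^{1/2}P_Fx=\sum_{F'\in\pi}B^{1/2}P_{F'}x$.
\end{pf}

The next lemma removes the dependence on $N$. It replaces the dyadic intervals by a tree adapted to the matrices $B_s$.

\begin{lemma}\label{dom}
Let $D,\ell,\Lambda$ be given by \eqref{const}. Let the non-negative definite $(N,N)$ matrices $B_s$, $n_0<s\le N$, satisfy \eqref{Bcond}, and let each $\mathcal M_s\subset\{1,\ldots,s-1\}$ have at most $D^2$ elements. Then there is $M\in\mathcal C$ such that $P_mB_sP_m\preceq\Lambda^2M_s$ for all $s$ and all $m\in\mathcal M_s$.
\end{lemma}

\begin{pf}{Lemma \ref{dom}}
{\em Step 1: a tree of intervals.} Give a pair of indices $j<s$ the weight $B_s(j,j)$, or $0$ if $s\le n_0$. For an interval $J$ and $F\subset J$, let $e(F,J)$ be the total weight of the pairs with one index in $F$ and the other outside $J$. This is additive in $F$, and \eqref{Bcond}, applied at the two ends of $J$, gives $e(J,J)\le4k$.

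We construct a tree with root $\{1,\ldots,N\}$ whose leaves are the single points. Each inner node is an interval, partitioned by its children into between $2$ and $D$ intervals. Write $J^{(0)}=J$, $J^{(1)}$ for the parent of $J$, and so on up to the root. For an inner node $J$ and $F\subset J$ put
\[
\mu_J(F)=\sum_{r\ge0}4^re\bigl(F,J^{(r)}\bigr).
\]
Assume inductively that $\mu_J(J)\le4k+4$; at the root this mass is $0$. Cut $J$ from the left, each time taking the longest interval of $\mu_J$-mass at most $1$, or a single point if there is no such interval. Any two consecutive pieces have total mass greater than $1$, so there are at most $D$ pieces. If there is only one, split it into any two intervals. The pieces are the children of $J$. A child $F$ with more than one point has $\mu_J(F)\le1$, and so
\[
\mu_F(F)=e(F,F)+4\mu_J(F)\le4k+4 .
\]
Thus the construction can be continued. The bound $\mu_J(F)\le1$ also shows that every inner node $F$ satisfies
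\begin{equation}\label{decay}
e\bigl(F,F^{(r)}\bigr)\le4^{1-r}\qquad\text{whenever $r\ge1$ and $F^{(r)}$ exists.}
\end{equation}

The {\em cells} of an inner node $J$ are its grandchildren and its one-point children. They partition $J$ into at most $D^2$ intervals. For $s\in J$, the {\em zone} $\zeta_s(J)$ is the union of the children of $J$ to the left of the child containing $s$. It consists of the $j<s$ for which $J$ is the smallest node containing both $j$ and $s$. For fixed $s$ the non-empty zones partition $\{1,\ldots,s-1\}$ into intervals, and $\zeta_s(J)$ is a union of initial cells of $J$.

\medskip
{\em Step 2: a bound for three kinds of families.} For each $s$ let $\pi_s$ be a family of disjoint subsets of $\{1,\ldots,s-1\}$. Suppose that one of the following conditions holds for all $s$.
\begin{itemize}
\item[(a)] Each member of $\pi_s$ is a union of zones $\zeta_s(J)$.
\item[(b)] Each inner node $J$ carries a partition $\pi^J$ not depending on $s$, and $\pi_s$ consists of the sets $F\cap\zeta_s(J)$ with $s\in J$ and $F\in\pi^J$.
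\item[(c)] Each member of $\pi_s$ is contained, for some $J$, in a cell of $J$ lying in $\zeta_s(J)$.
\end{itemize}
We claim that for $1\le t<N$
\begin{equation}\label{49}
\sum_{s>t}P_t\pi_s(B_s)P_t\preceq49I .
\end{equation}
Let $J_0\supset\cdots\supset J_h$ be the nodes containing both $t$ and $t+1$, and let $J_{h+1}=\emptyset$. Let $F_i^-$ and $F_i^+$ be the parts of $J_i\setminus J_{i+1}$ lying in $\{1,\ldots,t\}$ and in $\{t+1,\ldots,N\}$, respectively. Fix $i,l\le h$, write $P=P_{F_i^-}$ and $J=J_{\min(i,l)}$, and consider
\[
\Theta_{il}=\sum_{s\in F_l^+}P\pi_s(B_s)P .
\]
If $j\in F_i^-$ and $s\in F_l^+$, any node containing $j$ and $s$ contains $t$ and $t+1$, so the smallest such node is $J$. Thus $F_i^-\subset\zeta_s(J)$ for all $s\in F_l^+$.

We first show that $\Theta_{il}\preceq I$. In case (a) each term is $PB_sP$ or $0$, and in case (b) it is $P\pi^J(B_s)P$. In both cases the bound follows from $\sum_sB_s\preceq I$. In case (c) the matrix $\Theta_{il}$ is block diagonal, with one block for each cell $F$ of $J$ meeting $F_i^-$. The trace of this block is at most $\sum_{s\in F_l^+}\sum_{j\in F}B_s(j,j)$. If $F$ is a single point, this is at most $1$ because $\sum_sB_s\preceq I$. Otherwise $F$ is an inner node whose parent lies in $\zeta_s(J)$ for all $s\in F_l^+$, and so contains no such $s$. The trace is then at most $e(F,F^{(1)})\le1$. Hence $\Theta_{il}\preceq I$ in every case.

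Now let $r=|i-l|\ge2$ and $F=J_{\max(i,l)}$. Every pair in $F_i^-\times F_l^+$ has one index in $F$ and the other outside $F^{(r-1)}$. By \eqref{decay}, $\tr\Theta_{il}\le4^{2-r}$. We have shown that for all $i$ and $l$
\[
\Theta_{il}\preceq\kappa_{i-l}^2I,\qquad\text{where}\quad\kappa_r=\min\{1,2^{2-|r|}\},\quad\sum_{r=-\infty}^\infty\kappa_r=7 .
\]
Write $x=P_tx$ as $\sum_ix_i$, with $x_i$ supported on $F_i^-$. The triangle inequality for the seminorm defined by $\sum_{s\in F_l^+}\pi_s(B_s)$, followed by Young's convolution inequality, gives
\[
\sum_{s>t}x^T\pi_s(B_s)x\le\sum_l\Bigl(\sum_i\kappa_{i-l}|x_i|\Bigr)^2\le49|x|^2 .
\]
This proves \eqref{49}.

\medskip
{\em Step 3: decomposition of the initial segments.} For $m\in\mathcal M_s$ let $\zeta_s(J)$ be the zone containing $m$. Let $m'+1$ be its first point, and let $m''+1$ be the first point of the cell of $J$ containing $m$. Then
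\[
\{1,\ldots,m\}=(0,m']\cup(m',m'']\cup(m'',m].
\]
We apply Lemma \ref{binary} in three ways, each time to at most $D^2<2^\ell$ consecutive intervals.
\begin{itemize}
\item For each $s$, take the consecutive intervals which start at $1$ and end at the distinct positive values of $m'$, $m\in\mathcal M_s$. The $\ell$ levels give sequences $(\pi_s)$ of kind (a).
\item For each inner node, take its cells. The $\ell$ levels give sequences of kind (b).
\item For each $s$, each inner node $J$ containing $s$ and each cell of $J$ in $\zeta_s(J)$, take the consecutive intervals which start at the left end of the cell and end at the points of $\mathcal M_s$ in it. Collecting the groups of the same level from all these cells gives $\ell$ sequences of kind (c).
\end{itemize}
Call the resulting sequences $(\pi_s^{\nu})$, $\nu=1,\ldots,3\ell$. The three constructions decompose $(0,m']$, $(m',m'']$ and $(m'',m]$, respectively. So $\{1,\ldots,m\}$ is a disjoint union of at most one member of each $\pi_s^\nu$, and Lemma \ref{binary} gives
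\[
P_mB_sP_m\preceq3\ell\sum_{\nu}\pi_s^\nu(B_s)=\Lambda^2M_s,\qquad\text{where}\quad M_s=\frac1{147\ell}\sum_{\nu}\pi_s^\nu(B_s).
\]
Clearly $M_s=P_{s-1}M_sP_{s-1}\succeq0$. The first condition in \eqref{classC} follows from \eqref{49}. The second follows from \eqref{Bcond}, since $M_s(j,j)\le B_s(j,j)/49$. Hence $M\in\mathcal C$.
\end{pf}

The last lemma was used for the lower bound. As before, $\Pi_t=I-P_t$.

\begin{lemma}\label{parts}
Let $H_0\succeq\cdots\succeq H_p$ be Hermitian $(p,p)$ matrices with $0\preceq H_t\preceq C\Pi_t$. For $0\le t<p$ let $g_t\in\mathbb C^p$ vanish outside $\{t+1,\ldots,t+r\}$ and have entries of modulus at most $\alpha$. Then
\[
\Bigl|\sum_{t=0}^{p-1}\one^*H_tg_t\Bigr|\le\sqrt2\,Cp\,\alpha r .
\]
\end{lemma}

\begin{pf}{Lemma \ref{parts}}
Put $\Delta_t=H_t-H_{t+1}\succeq0$ and $x_t=g_0+\cdots+g_t$, with $x_{-1}=0$. Since $H_p=0$, the sum in question equals $\sum_t\one^*\Delta_tx_t$. We have $\sum_t\one^*\Delta_t\one\le Cp$, and summation by parts gives
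\begin{align*}
\sum_tx_t^*\Delta_tx_t&=\sum_t\left(x_t^*H_tx_t-x_{t-1}^*H_tx_{t-1}\right)\\
&\le2\sum_t\operatorname{Re}\left(g_t^*H_tx_t\right)\le2C\sum_t|g_t||\Pi_tx_t| .
\end{align*}
Here $|g_t|\le\alpha\sqrt r$. The vector $\Pi_tx_t$ has at most $r$ non-zero entries, each of modulus at most $\alpha r$. So the last expression is at most $2Cp\alpha^2r^2$, and the Cauchy--Schwarz inequality completes the proof.
\end{pf}

\end{document}
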